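\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\hl}{\widehat\lambda}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}

\begin{document}

\title{Duality and global optimality for the eigenvalue bound on Rayleigh quotients with symmetric constraints, with exact formulas for structured backward errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $m$ be the supremum of the Rayleigh quotient of a Hermitian matrix $H$ under complex symmetric constraints $v^TS_jv=0$, $j=0,\ldots,k$. Prajapati and Sharma bounded $m$ by the infimum $\hl$ of the second largest eigenvalue of a Hermitian matrix family, with equality if the infimum is attained at a simple eigenvalue. We characterize $\hl$ for arbitrary data: it is the larger of $\lambda_2(H)$ and the value of an explicit relaxation with $O(\sqrt{k+1})$ vectors. For two constraints, it is obtained by making the constraints bilinear. Although the eigenvalue problem is nonconvex, every local minimum below $\lambda_1(H)$ is global, and $O(\epsilon^{-1}\log\epsilon^{-1})$ semidefinite programs determine $\hl$ within $\epsilon(\lambda_1(H)-\lambda_2(H))$. The equality $m=\hl$ can fail. We replace simplicity by a necessary and sufficient condition at a minimizer, and classify the constraints for which equality holds for every $H$. Equality always holds in the eigenvalue backward error problems for T-palindromic, T-antipalindromic, T-even, T-odd and skew-symmetric matrix polynomials. For these we give exact formulas in every degree, with at most one real parameter.
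\end{abstract}

\noindent\textbf{Keywords.} Rayleigh quotient, eigenvalue optimization, strong duality, semidefinite programming, structured matrix polynomial, eigenvalue backward error

\section{Introduction}

Fix $n\ge2$, a Hermitian matrix $H\in\C^{n,n}$ and complex symmetric matrices $S_0,\ldots,S_k\in\C^{n,n}$. The subject of this paper is the quantity
\begin{equation}\label{eq:P}
m:=\sup\left\{R(v):\ v\in\C^n\setminus\{0\},\ v^TS_jv=0\text{ for }j=0,\ldots,k\right\},
\qquad R(v):=\frac{v^*Hv}{v^*v}. \tag{$\mathcal P$}
\end{equation}
The vectors $v$ allowed in \eqref{eq:P} are called \emph{feasible}, and $\sup\emptyset=-\infty$.

The problem with one constraint describes $\mu$-values under skew-symmetric perturbations, and was solved by Karow~\cite{Kar11}. To state his formula, put
\begin{equation}\label{eq:psi}
F(S):=\begin{bmatrix}H&\overline S\\ S&\overline H\end{bmatrix},\qquad
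\psi(S):=\lambda_2(F(S)),\qquad \hl:=\inf_{S\in\cS}\psi(S),
\end{equation}
where $\cS$ is the complex span of $S_0,\ldots,S_k$ and $\lambda_j$ denotes the $j$th largest eigenvalue. For $k=0$ one has $m=\hl$, and the infimum is a quasiconvex problem in one real variable.

Several constraints appear when one computes eigenvalue backward errors of matrix polynomials whose coefficients are related by transposition. Bora, Karow, Mehl and Sharma~\cite{BKMS15} and Sharma~\cite{Sha16} reduced these problems to \eqref{eq:P}, with a number of constraints that grows with the degree. Karow's theorem then settled the lowest degrees, for example T-palindromic pencils and quadratics.

For general $k$, Prajapati and Sharma~\cite[Theorem~3.5]{PS21} proved that $m\le\hl$, and that equality holds if $\psi$ has a global minimizer at which $\lambda_2$ is simple. Their backward error formulas carry this hypothesis, as do their later formulas for T-even and T-odd rational matrices~\cite{PS22}. Three questions remain. What does $\hl$ measure when the eigenvalue is multiple? Can the global minimum of the nonconvex function $\psi$, for which \cite{PS21} uses a global search routine, be found with a guarantee? Is simplicity needed in the applications? We answer all three.

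There are other approaches to \eqref{eq:P}. Derksen, Johnston and Lovitz~\cite[Theorem~7.2]{DJL24} give eigenvalue bounds that converge to $m$, using matrices of unbounded size. Barvinok~\cite{Bar93} decides solvability of a fixed number of homogeneous real quadratic equations in polynomial time, with an exponent depending on that number. Combinations of real quadratic forms with one exceptional eigenvalue also occur in the study of aggregations~\cite{BDS22}. We know of no earlier duality or global optimality theorem for \eqref{eq:psi} with $k\ge1$ that dispenses with simplicity.

\subsection{Contribution and outline of the paper}

Section~\ref{sec:pre} collects notation and known results. Section~\ref{sec:main} proves the main result, Theorem~\ref{thm:main}, which assumes no rank or multiplicity condition. It identifies $\hl$ with the value of an explicit maximization problem. For two constraints the identity reads
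\[
\hl=\max\big\{\min\{R(v),R(w)\}:\ v,w\ne0,\ v^TS_0w=v^TS_1w=0\big\},
\]
whereas $m$ is obtained by requiring $w=v$. The theorem also shows that local minima of $\psi$ below $\lambda_1(H)$ are global, and gives a method for computing $\hl$ whose iteration count is independent of $n$, $k$ and the $S_j$. Finally, it gives a necessary and sufficient condition for $m=\hl$ at a minimizer, and determines the spaces $\cS$ for which $m=\hl$ for all $H$.

Section~\ref{sec:app} removes the simplicity hypothesis from all five backward error theorems of~\cite{PS21}. For an $n\times n$ polynomial of degree $d$, it also replaces their matrices of order $2n(d+1)$ and $O(d)$ parameters by a matrix of order $2n$ and one parameter.

We do not obtain a formula for $m$ itself for arbitrary data. Section~\ref{sec:ex} shows that $m<\hl$ on an open set of problems with two constraints, and that deciding whether $m=\hl$ is NP-hard when $k$ is part of the input.

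\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $h_j:=\lambda_j(H)$. If $|\omega|=1$, then $F(\omega S)$ is unitarily similar to $F(S)$. Hence the coefficient of $S_k$ may be taken real in \eqref{eq:psi}, and $\hl$ is the infimum over $\R^{2k+1}$ considered in~\cite{PS21}.

\begin{theorem}[{\cite[Theorem~6.3]{Kar11}}]\label{thm:karow}
For every symmetric $S$,
\[
\max\{R(v):\ v\neq0,\ v^TSv=0\}=\inf_{t\ge0}\psi(tS).
\]
\end{theorem}

Regard $\C^n$ as a real Euclidean space with inner product $\real(x^*y)$, and define
\[
T_Sx:=Hx+\overline{Sx},\qquad q_S(x):=x^*Hx+\real(x^TSx).
\]
The real-linear map $T_S$ is self-adjoint with quadratic form $q_S$. The matrix $F(S)$ sends $(x,\overline x)$ to $(T_Sx,\overline{T_Sx})$, so $F(S)$ and $T_S$ have the same eigenvalues and multiplicities. We apply the Courant--Fischer theorem to $q_S$ and real subspaces of $\C^n$.

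\begin{lemma}[cf.~\cite{Kar11,PS21}]\label{lem:basic}
If $v\ne0$ and $v^TSv=0$, then $R(v)\le\psi(S)$. Consequently $\max\{m,h_2\}\le\hl\le h_1$.
\end{lemma}
\begin{proof}
The form $q_S$ equals $R(v)$ on the unit circle of the real plane $\C v$. This proves the first claim, and hence $m\le\hl$. Every $S$ has such a zero $v$ in the span of two leading eigenvectors of $H$, so $\psi(S)\ge h_2$. Finally, $\psi(0)=h_1$.
\end{proof}

We need two standard facts about real quadratic forms.

\begin{lemma}[\cite{Bar95,Pat98}]\label{lem:BP}
If $r$ real linear equations have a real symmetric positive semidefinite solution, then they have one whose rank $p$ satisfies $p(p+1)/2\le r$.
\end{lemma}

\begin{lemma}[\cite{Cal64}]\label{lem:calabi}
If two quadratic forms on a real space of dimension at least three have no common nonzero zero, then some real linear combination of them is positive definite.
\end{lemma}

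We also use Kakutani's theorem~\cite{Kak41}: a set-valued self-map of a nonempty compact convex subset of a Euclidean space has a fixed point if its graph is closed and its values are nonempty and convex.

\section{Maximizing the Rayleigh quotient with symmetric constraints}\label{sec:main}

Call $V\in\C^{n,p}$ \emph{balanced} if $\tr(V^TSV)=0$ for all $S\in\cS$. Thus the columns of $V$ satisfy the constraints in sum. Define
\begin{equation}\label{eq:mp}
m_p:=\sup\left\{\lambda\in\R:\ \begin{array}{l}\text{there is a balanced }V\in\C^{n,p}\text{ such that}\\
V^*(H-\lambda I)V\text{ is a real matrix with positive trace}\end{array}\right\}.
\end{equation}
Then $m=m_1\le m_2\le\cdots$. Let $p_k$ be the largest integer with $p_k(p_k+1)/2\le2k+3$. In particular, $p_0=p_1=2$ and $p_k<\sqrt{4k+6}$.

Whenever a level $\lambda\in\R$ has been fixed, we write
\[
J:=H-\lambda I,\qquad [V]:=\tr(V^*JV),
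\]
so that $[x]=x^*Jx$ for a vector $x$. If $\lambda>h_2$, then $J$ is not positive semidefinite on any complex subspace of dimension two. In that case
\begin{equation}\label{eq:lorentz}
[u]>0,\quad u^*Jz=0,\quad z\ne0\qquad\Longrightarrow\qquad[z]<0.
\end{equation}

Our first lemma reads two inequalities off the roots of a quadratic polynomial.

\begin{lemma}\label{lem:roots}
Let $h_2<\lambda<h_1$ and $\psi(S)<\lambda$. Then $g(x):=|x^TSx|/[x]$ is positive whenever $[x]>0$. Let $[u]>0$, $u^*Jz=0$ and $z\neq0$, and put $\theta:=(-[z]/[u])^{1/2}$. Then
\begin{enumerate}
\item[(a)] $|z^TSz|<-[z]\,g(u)$;
\item[(b)] if $\theta<1$, then $g(u+z)\ge\frac14(1-\theta^2)\,g(u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}, $x^TSx\ne0$ whenever $x\ne0$ and $[x]\ge0$. The vectors $u,z$ are linearly independent, and $[u+\zeta z]=(1-\theta^2|\zeta|^2)[u]$. Hence
\[
(u+\zeta z)^TS(u+\zeta z)=u^TSu\,(1-a\zeta)(1-b\zeta)\qquad\text{with }|a|,|b|<\theta.
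\]
The coefficient of $\zeta^2$ gives (a). Taking $\zeta=1$ gives
\[
\frac{g(u+z)}{g(u)}\ge\frac{(1-\theta)^2}{1-\theta^2}=\frac{1-\theta^2}{(1+\theta)^2},
\]
which implies (b).
\end{proof}

It follows that a single balanced matrix can bound $\psi$ from below on all of $\cS$.

\begin{lemma}\label{lem:weak}
Let $h_2<\lambda<h_1$. If $V$ is balanced and $V^*JV$ is real, nonzero and of nonnegative trace, then $\hl\ge\lambda$.
\end{lemma}
\begin{proof}
The hypotheses are preserved when $V$ is multiplied on the right by a real orthogonal matrix. We may therefore assume that $V^*JV$ is diagonal and that the first of the columns $v_1,\ldots,v_p$ has $[v_1]>0$. Suppose that $\psi(S)<\lambda$ for some $S\in\cS$. Since $v_1^TSv_1\ne0$ and $V$ is balanced, some other column is nonzero. Lemma~\ref{lem:roots}(a) now gives the contradiction
\[
|v_1^TSv_1|\le\sum_{j\ge2}|v_j^TSv_j|<-g(v_1)\sum_{j\ge2}[v_j]\le g(v_1)[v_1]=|v_1^TSv_1|.\qedhere
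\]
\end{proof}

For the converse we use a family of convex problems. For $w\in\C^n\setminus\{0\}$, let
\begin{equation}\label{eq:Phi}
\Phi(w):=\inf_{S\in\cS}\ \max\{q_S(x):\ \|x\|=1,\ w^*x\in\R\}.
\end{equation}
This minimizes the largest eigenvalue of an affine family of real symmetric matrices of order $2n-1$, so it is a semidefinite program. It is the usual Shor relaxation of \eqref{eq:P} after the phase of $w^*v$ has been fixed. Call $V$ \emph{$w$-admissible} if $V$ is balanced, $\|V\|_F=1$, and $w^*V$ is real. The number of columns is arbitrary.

\begin{lemma}\label{lem:sdp}
For every $w\ne0$,
\[
\hl\le\Phi(w)=\max\{\tr(V^*HV):\ V\text{ is }w\text{-admissible}\}.
\]
\end{lemma}
\begin{proof}
The condition $w^*x\in\R$ defines a real hyperplane, so the maximum in \eqref{eq:Phi} is at least $\psi(S)$. This gives the inequality. The set
\[
\mathcal D:=\{(VV^*,VV^T):\ \|V\|_F=1\}
\]
is the convex hull of $\{(xx^*,xx^T):\|x\|=1\}$, and is compact. For $(X,Z)=(VV^*,VV^T)$, the row $w^*V$ is real if and only if
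\begin{equation}\label{eq:real}
w^*Xw=\real(w^*Z\overline w).
\end{equation}
Thus the maximum in \eqref{eq:Phi} is the maximum of $\tr(HX)+\real\tr(SZ)$ over the compact convex subset of $\mathcal D$ given by \eqref{eq:real}. The minimax theorem allows us to interchange this maximum with the infimum over $\cS$. That infimum is $\tr(HX)$ if $V$ is balanced, and $-\infty$ otherwise.
\end{proof}

The next lemma uses a solution for $w=Ju$ to replace $u$ by a new vector $VV^*Ju$. A fixed point of this step will prove duality, and repeating the step will compute $\hl$. For $h_2<\lambda<\mu<h_1$, put
\begin{equation}\label{eq:delta}
\delta:=\frac{\mu-\lambda}{h_1-\lambda},\qquad\mathcal C:=\{x\ne0:\ R(x)\ge\mu\}.
\end{equation}
Let $u_0$ be a unit eigenvector of $H$ for $h_1$. Since $\mu>h_2$, every vector of $\mathcal C$ has a unique multiple in the compact convex set
\begin{equation}\label{eq:K}
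K:=\{x\in\mathcal C:\ u_0^*x=1\}=\{u_0+z:\ u_0^*z=0,\ z^*(\mu I-H)z\le h_1-\mu\}.
\end{equation}

\begin{lemma}\label{lem:step}
Let $h_2<\lambda<\mu<h_1$ and $u\in\mathcal C$. Let $V$ be $Ju$-admissible with $\tr(V^*HV)\ge\mu$. There is a real orthogonal $O$ such that $VO=(y\ \ Y)$, where $y$ is a positive multiple of $VV^*Ju$ and
\[
y\in\mathcal C,\qquad u^*JY=0,\qquad0\le-[Y]\le(1-\delta)[y].
\]
\end{lemma}
\begin{proof}
The vector $c:=V^*Ju$ is real. It is nonzero by \eqref{eq:lorentz}, because $[V]\ge\mu-\lambda>0$. Choose $O$ with first column $c/\|c\|$. Then $y=Vc/\|c\|$ and $u^*JVO=(\|c\|,0,\ldots,0)$. Thus $y\ne0$ and $u^*JY=0$, and \eqref{eq:lorentz} gives $[Y]\le0$. The remaining claims follow from
\[
[y]\ \ge\ [y]+[Y]\ \ge\ \mu-\lambda\ \ge\ (\mu-\lambda)\|y\|^2\ \ge\ \delta[y].\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:strong}
If $h_2<\lambda<\hl$, then there is a balanced $V\in\C^{n,p_k}$ such that $V^*JV$ is real and has positive trace.
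\end{lemma}
\begin{proof}
Choose $\mu\in(\lambda,\hl)$. For $u\in K$, let $\Gamma(u)$ consist of the pairs $(X,Z)\in\mathcal D$ that satisfy \eqref{eq:real} with $w=Ju$, together with
\[
\tr(HX)\ge\mu,\qquad\tr(S_jZ)=0\quad(j=0,\ldots,k).
\]
This set is convex, and it is nonempty by Lemma~\ref{lem:sdp}. The graph of $\Gamma$ is closed in $K\times\mathcal D$. By Lemma~\ref{lem:step},
\[
\phi(u,X,Z):=\frac{XJu}{u_0^*XJu}
\]
is a well-defined continuous map from this graph to $K$. Extend it to a continuous map $K\times\mathcal D\to K$, using Tietze's theorem followed by the nearest-point projection onto $K$. Kakutani's theorem applies to
\[
(u,X,Z)\longmapsto\{\phi(u,X,Z)\}\times\Gamma(u).
\]
At a fixed point, the vector $y$ of Lemma~\ref{lem:step} is a multiple of $u$. We obtain a balanced matrix $(y\ \ Y)$ with
\[
y^*JY=0,\qquad[y]>0,\qquad[y]+[Y]>0.
\]

We next make the matrix $Y^*JY$ real. By \eqref{eq:lorentz}, the space $\{z:y^*Jz=0\}$ has a basis matrix $B$ with $B^*JB=-I$. Write $Y=BC$, so that $\|C\|_F^2=-[Y]$. Take a Takagi factorization $CC^T=U\Sigma U^T$, with $U$ unitary and $\Sigma$ nonnegative diagonal. Then
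\[
\tr\Sigma=\tr\big((U^*C)(U^*C)^T\big)\le\|C\|_F^2.
\]
The matrix $W:=(y\ \ BU\Sigma^{1/2})$ satisfies $WW^T=yy^T+YY^T$, so it is balanced. Moreover, $W^*JW=\diag([y],-\Sigma)$ is real and has positive trace.

It remains to reduce the number of columns. The conditions
\[
\tr(W^TS_jWG)=0\quad(j=0,\ldots,k),\qquad\tr(W^*JWG)=[W]
\]
are $2k+3$ real linear equations for a real symmetric matrix $G$, and $G=I$ solves them. By Lemma~\ref{lem:BP} there is a solution $G=LL^T$ with $L\in\R^{n,p_k}$. The matrix $V=WL$ has the required properties.
\end{proof}

The fixed point need not be computed in order to locate $\hl$. Given $h_2<\lambda<\mu<h_1$, consider the following test, which starts from the eigenvector $u_0$.
\begin{quote}
Put $N:=\lfloor\delta^{-1}\log(4/\delta)\rfloor+1$. For $j=0,\ldots,N-1$, solve \eqref{eq:Phi} with $w=Ju_j$. If $\Phi(w)<\mu$, stop. Otherwise take a maximizer $V$ in Lemma~\ref{lem:sdp} and set $u_{j+1}:=VV^*Ju_j$.
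\end{quote}

\begin{lemma}\label{lem:test}
If the test stops with $\Phi(w)<\mu$, the last program yields $S\in\cS$ with $\psi(S)<\mu$. Otherwise $\hl\ge\lambda$.
\end{lemma}
\begin{proof}
The first claim holds because the maximum in \eqref{eq:Phi} is at least $\psi(S)$. Suppose that all $N$ updates are made and that $\psi(S)<\lambda$ for some $S\in\cS$. Let $g$ be the function of Lemma~\ref{lem:roots} for this $S$. It is invariant under scaling of its argument.

By Lemma~\ref{lem:step}, all $u_j$ lie in $\mathcal C$. With $y,Y$ as in that lemma for $u=u_j$, Lemma~\ref{lem:roots}(a) gives
\[
|y^TSy|=|\tr(Y^TSY)|\le-[Y]\,g(u_j)\le(1-\delta)[y]\,g(u_j).
\]
Hence $g(u_{j+1})\le(1-\delta)g(u_j)$, and so $g(u_N)\le\exp(-\delta N)g(u_0)<\frac\delta4g(u_0)$.

On the other hand, $u_N$ has a multiple $u_0+z$ in $K$. Here $u_0^*Jz=0$, and \eqref{eq:K} gives
\[
-[z]\le z^*(\mu I-H)z\le h_1-\mu=(1-\delta)[u_0].
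\]
Lemma~\ref{lem:roots}(b) yields $g(u_N)\ge\frac\delta4g(u_0)$, which is also true if $z=0$. This is a contradiction.
\end{proof}

We now turn to local minimizers of $\psi$ on $\cS$. For $\widehat S\in\cS$, let $E$ be the real eigenspace of $T_{\widehat S}$ for $\psi(\widehat S)$. Its dimension is the multiplicity of $\psi(\widehat S)$ in $F(\widehat S)$. Let $\mathcal Q$ be the real vector space of the restrictions to $E$ of the forms $\real(x^TSx)$, $S\in\cS$.

\begin{lemma}\label{lem:local}
Let $\widehat S$ be a local minimizer of $\psi$ on $\cS$, and put $\lambda:=\psi(\widehat S)$.
\begin{enumerate}
\item[(a)] Either $\lambda=\hl$ or $\lambda=h_1$.
\item[(b)] We have $m=\lambda$ if and only if $E$ contains a feasible vector.
\item[(c)] If $\dim\mathcal Q\le1$, or if $\dim\mathcal Q=2$ and $\dim E\ge3$, then $m=\hl=\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal U$ be the sum of the eigenspaces of $T_{\widehat S}$ for eigenvalues at most $\lambda$. It has real codimension at most one. On its unit sphere $q_{\widehat S}\le\lambda$, with equality exactly on $E$.

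We first show that $\mathcal Q$ contains no definite form. Otherwise there is $D\in\cS$ such that $\real(x^TDx)<0$ on an open neighbourhood of the unit sphere of $E$. On the rest of the unit sphere of $\mathcal U$, the difference $\lambda-q_{\widehat S}$ has a positive lower bound. For all small $\tau>0$ we then have $q_{\widehat S+\tau D}<\lambda$ on the unit sphere of $\mathcal U$. Thus $\psi(\widehat S+\tau D)<\lambda$, a contradiction.

(a) Separate $\mathcal Q$ from the open cone of positive definite forms on $E$. The separating functional is given by a nonzero positive semidefinite matrix. Factoring it gives $v_1,\ldots,v_p\in E$, with $p\ge1$, which are linearly independent over $\R$ and satisfy $\sum_j\real(v_j^TSv_j)=0$ for all $S\in\cS$. Since $i\cS=\cS$, the matrix $V=(v_1\ \cdots\ v_p)$ is balanced. The eigenvalue equation $JV=-\overline{\widehat SV}$ implies
\[
V^*JV=-\overline{V^T\widehat SV}.
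\]
This matrix is both Hermitian and symmetric, hence real, and its trace is zero. In particular $J$ is not negative definite, so $\lambda\le h_1$.

If $\lambda=h_2$, then $\lambda=\hl$ by Lemma~\ref{lem:basic}. Let $h_2<\lambda<h_1$. If $V^*JV\ne0$, Lemma~\ref{lem:weak} gives $\lambda=\hl$. If $V^*JV=0$, then the form of $J$ vanishes on the complex span of the $v_j$, so this span is $\C v_1$. Were $p\ge2$, both $v_1$ and $iv_1$ would lie in $E$. Their eigenvalue equations would give $Jv_1=0$, although $J$ is invertible. Thus $p=1$, and $v_1$ is feasible with $R(v_1)=\lambda$. Again $\lambda=\hl$.

(b) A feasible unit vector $v\in E$ has $R(v)=q_{\widehat S}(v)=\lambda$, so $m=\lambda$. Conversely, suppose that $m=\lambda$, and let $v$ attain the supremum in \eqref{eq:P}. The real plane $\C v$ contains a unit vector $x\in\mathcal U$. This vector is feasible and has $q_{\widehat S}(x)=\lambda$, so it lies in $E$.

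(c) Since $\mathcal Q$ contains no definite form, its members have a common nonzero zero. This is immediate for $\dim\mathcal Q\le1$, and follows from Lemma~\ref{lem:calabi} in the other case. Such a zero is feasible, and (b) applies.
\end{proof}

The following theorem collects the results of this section.

\begin{theorem}\label{thm:main}
Let $n\ge2$, let $H\in\C^{n,n}$ be Hermitian, and let $S_0,\ldots,S_k\in\C^{n,n}$ be symmetric.
\begin{enumerate}
\item \emph{Duality.} For every $p\ge p_k$,
\[
m=m_1\le\max\{h_2,m_p\}=\hl.
\]
\item \emph{Two constraints.} If $k\le1$, then
\begin{equation}\label{eq:bilinear}
\hl=\max\big\{\min\{R(v),R(w)\}:\ v,w\ne0,\ v^TS_jw=0\text{ for }j=0,\ldots,k\big\}.
\end{equation}
\item \emph{Local minima.} Every local minimizer $\widehat S$ of $\psi$ on $\cS$ with $\psi(\widehat S)\ne h_1$ is a global minimizer.
\item \emph{Computation.} For $0<\epsilon\le\frac12$, one can find $S\in\cS$ with
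\[
\psi(S)\le\hl+\epsilon(h_1-h_2)
\]
by solving $O(\epsilon^{-1}\log\epsilon^{-1})$ semidefinite programs \eqref{eq:Phi}. The implied constant is absolute.
\item \emph{Exactness at a minimizer.} If $\widehat S$ is a global minimizer, then $m=\hl$ if and only if $E$ contains a feasible vector. At any local minimizer, $m=\hl=\psi(\widehat S)$ holds if $\dim\mathcal Q\le1$, or if $\dim\mathcal Q=2$ and $\dim E\ge3$.
\item \emph{Exactness for all objectives.} For a given $\cS$, the equality $m=\hl$ holds for every Hermitian $H$ if and only if $\dim\cS\le1$ or the polynomials $x^TSx$, $S\in\cS$, have a common linear factor.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Any $\lambda$ allowed in \eqref{eq:mp} satisfies $\lambda<h_1$. It also satisfies $\lambda\le\hl$, by Lemma~\ref{lem:basic} if $\lambda\le h_2$ and by Lemma~\ref{lem:weak} otherwise. Hence $\max\{h_2,m_p\}\le\hl$. If $\hl>h_2$, Lemma~\ref{lem:strong} gives $m_{p_k}\ge\hl$.

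2. For $V=(v_1\ \ v_2)$ put $v=v_1+iv_2$ and $w=v_1-iv_2$. Then
\[
v^TSw=\tr(V^TSV),\qquad[v]+[w]=2[V],\qquad[w]-[v]=4\imag(v_1^*Jv_2).
\]
The conditions in \eqref{eq:mp} therefore say that $v^TS_jw=0$ for all $j$ and that $[v]=[w]>0$. Two positive values $[v],[w]$ can always be made equal by rescaling $w$. Thus $m_2$ is the supremum of the set in \eqref{eq:bilinear}.

Let the columns of $B\in\C^{n,2}$ be two leading orthonormal eigenvectors of $H$, and put $S_1=0$ if $k=0$. The binary quadratic form $\det(B^TS_0Ba\ \ B^TS_1Ba)$ has a zero $a\ne0$. Hence there is $b\ne0$ with $(Bb)^TS_j(Ba)=0$ for $j=0,1$, and so $m_2\ge h_2$. The supremum is attained by compactness, and part~1 gives \eqref{eq:bilinear}.

Parts 3 and 5 are Lemma~\ref{lem:local}.

4. If $h_1=h_2$, take $S=0$. Otherwise maintain an interval $[a,b]$ containing $\hl$ and a matrix $S\in\cS$ with $\psi(S)\le b$. Start with $[h_2,h_1]$ and $S=0$. Apply Lemma~\ref{lem:test} with $\lambda=(2a+b)/3$ and $\mu=(a+2b)/3$, and pass to $[a,\mu]$ or $[\lambda,b]$ accordingly. After $j$ rounds the interval has length $(2/3)^j(h_1-h_2)$, and the next test has $\delta\ge\frac13(2/3)^j$. Stop when $(2/3)^j\le\epsilon$. The values of $N$ sum to $O(\epsilon^{-1}\log\epsilon^{-1})$ by comparison with a geometric series.

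6. The case $\dim\cS\le1$ is Theorem~\ref{thm:karow}. Suppose next that $x^TSx=\ell(x)\ell_S(x)$ for all $S\in\cS$, with linear forms $\ell\ne0$ and $\ell_S$. The common zero set is $\ker\ell\cup\mathcal N$, where $\mathcal N:=\bigcap_S\ker\ell_S$. It contains a hyperplane, so $m\ge h_2$. If $m=h_1$ there is nothing to prove.

Let $m<\lambda<h_1$. Then $J$ is negative definite on $\ker\ell$ and on $\mathcal N$. Hence the $J$-orthogonal complement of $\mathcal N$ contains a vector $u$ with $[u]>0$. The linear form $x\mapsto u^*Jx$ vanishes on $\mathcal N$, so it equals $\ell_S$ for some $S\in\cS$. By \eqref{eq:lorentz}, $J$ is negative definite on $\ker\ell_S$ as well. Thus $R(v)<\lambda$ at every nonzero zero of $v^TSv$, and Theorem~\ref{thm:karow} gives $\hl<\lambda$. Letting $\lambda$ decrease to $m$ proves equality.

In the remaining case the polynomials have no nonconstant common factor, since a common quadratic factor would force $\dim\cS\le1$. Their common zero set is then a cone of dimension at most $n-2$. Some two-dimensional subspace meets this cone only at $0$. If $H$ is the orthogonal projector onto that subspace, then $\hl=h_1=h_2=1$, whereas $m<1$ by compactness.
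\end{proof}

\begin{remark}
A simple eigenvalue has $\dim E=1$ and hence $\dim\mathcal Q\le1$. Thus part~5 contains the exactness statement of~\cite[Theorem~3.5]{PS21}. Local minimality here refers to all of $\cS$, that is, to $k+1$ complex coefficients. Part~4 counts exactly solved semidefinite programs and is not a bit-complexity bound. Replacing $H$ by $-H$ gives the corresponding results for the infimum of the Rayleigh quotient.
\end{remark}

\begin{remark}
For $h_2<\lambda<h_1$, the condition $[x]\ge0$ describes a ball in complex projective space, and Lemma~\ref{lem:roots} concerns quadrics that miss this ball. When $n=2$ these quadrics form the symmetrized bidisc, which is known to be $\C$-convex~\cite{NPZ08}, and Lemma~\ref{lem:weak} amounts to Grace's apolarity theorem in degree two. The use in Lemma~\ref{lem:test} of a potential that the iteration never evaluates is familiar from matrix scaling~\cite{LSW00}.
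\end{remark}

\section{Applications: eigenvalue backward errors of structured polynomials}\label{sec:app}

Let $j\mapsto j'$ be an involution of $\{0,\ldots,d\}$, let $\varepsilon_j=\varepsilon_{j'}\in\{1,-1\}$, and put
\[
\mathbb S:=\{(\Delta_0,\ldots,\Delta_d)\in(\C^{n,n})^{d+1}:\ \Delta_j^T=\varepsilon_j\Delta_{j'}\text{ for all }j\}.
\]
This covers the five structures of~\cite{PS21}. Let $P(z)=\sum_{j=0}^dz^jA_j$ with $(A_0,\ldots,A_d)\in\mathbb S$. In this section $\lambda\in\C$ is an approximate eigenvalue, and its structured backward error is
\[
\eta^{\mathbb S}(P,\lambda):=\inf\Big\{\Big(\sum_j\|\Delta_j\|^2\Big)^{1/2}:\ (\Delta_j)\in\mathbb S,\ \det\sum_j\lambda^j(A_j-\Delta_j)=0\Big\}.
\]

The reductions of~\cite{BKMS15,Sha16}, restated in~\cite[Theorems~4.1, 4.5 and~4.9]{PS21}, give $\eta^{\mathbb S}(P,\lambda)=m^{-1/2}$ for data of the following form. Arrange the blocks of $v\in\C^{n(d+1)}$ as the columns of $Y\in\C^{n,d+1}$. Then
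\begin{equation}\label{eq:kron}
v^*Hv=\|MYa\|^2,\qquad v^TS_jv=(MYa)^TYb_j,
\end{equation}
where $M=P(\lambda)^{-1}$. Up to a diagonal scaling, $a=(1,\lambda,\ldots,\lambda^d)^T$ and each $b_j$ is a multiple of a coordinate vector or of a sum or difference of two coordinate vectors. For such data, one combination of the constraints suffices.

\begin{theorem}\label{thm:kron}
For data of the form \eqref{eq:kron}, with arbitrary $M\in\C^{n,n}$ and $a,b_0,\ldots,b_k\in\C^{d+1}$, we have $m=\hl$. In particular, the backward error formulas of~\cite[Theorems~4.3, 4.4, 4.7, 4.8 and~4.10]{PS21} hold without the simplicity hypothesis.
\end{theorem}
\begin{proof}
Let $b$ be the orthogonal projection of $a$ onto the span of the $b_j$, and let $S\in\cS$ be given by $v^TSv=(MYa)^TYb$. Let $\Pi$ be the orthogonal projector onto the span of $a$ and $b$. Since $a-b$ is orthogonal to $b$ and to every $b_j$, each $\Pi b_j$ is a multiple of $b$.

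Let $Y\ne0$ satisfy the single constraint given by $S$. If $Ya=0$, then $Y$ is feasible. Otherwise $Y\Pi$ is nonzero and feasible, because $\Pi a=a$ and $\Pi b_j\in\C b$. Its Rayleigh quotient is at least that of $Y$, since the numerator is unchanged and $\|Y\Pi\|_F\le\|Y\|_F$. Theorem~\ref{thm:karow} now gives $\hl\le\inf_{t\ge0}\psi(tS)\le m$.
\end{proof}

We next derive a smaller formula directly. Put $c_j:=\lambda^j$ and define $\alpha,\beta\ge0$ by
\begin{equation}\label{eq:ab}
\alpha^2:=\frac14\sum_{j=0}^d|c_j+\varepsilon_jc_{j'}|^2,\qquad
\beta^2:=\frac14\sum_{j=0}^d\big(|c_j|+|c_{j'}|\big)^2.
\end{equation}
Then $\alpha\le\beta$ and $\beta>0$. For T-even, T-odd and skew-symmetric polynomials, the following eigenpair formula is due to Adhikari and Alam~\cite{AA11}. Expressions of the same shape for palindromic polynomials, with different coefficients, appear in~\cite{Adh08}. We give one proof for all cases. It uses an explicit norm-preserving completion of the kind employed in those papers.

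\begin{lemma}\label{lem:pair}
Let $\|x\|=1$ and $r=P(\lambda)x$. The minimum of $\sum_j\|\Delta_j\|^2$ over $(\Delta_j)\in\mathbb S$ with $\sum_jc_j\Delta_jx=r$ equals
\[
\frac{|x^Tr|^2}{\alpha^2}+\frac{\|r\|^2-|x^Tr|^2}{\beta^2}.
\]
If $\alpha=0$, then $x^Tr=0$ and the first term is omitted.
\end{lemma}
\begin{proof}
Write $r=(x^Tr)\overline x+r_\perp$ and $\Delta_jx=\xi_j\overline x+y_j$, where $x^Tr_\perp=x^Ty_j=0$. Put $\rho_j=\max\{\|y_j\|,\|y_{j'}\|\}$. The structure gives $\xi_{j'}=\varepsilon_j\xi_j$ and $\|\Delta_j\|=\|\Delta_{j'}\|$. Hence $\|\Delta_j\|^2\ge|\xi_j|^2+\rho_j^2$. By the Cauchy--Schwarz inequality,
\[
|x^Tr|=\Big|\frac12\sum_j(c_j+\varepsilon_jc_{j'})\xi_j\Big|\le\alpha\|\xi\|,\qquad
\|r_\perp\|\le\frac12\sum_j(|c_j|+|c_{j'}|)\rho_j\le\beta\|\rho\|.
\]
This proves the lower bound. Taking $\Delta_j=A_j$ shows that $x^Tr=0$ when $\alpha=0$.

To attain the bound, choose unimodular $\omega_j$ with $\omega_jc_j=|c_j|$ and set
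\[
\xi_j=\frac{\overline{c_j+\varepsilon_jc_{j'}}}{2\alpha^2}\,x^Tr,\qquad
\rho_j=\frac{|c_j|+|c_{j'}|}{2\beta^2}\,\|r_\perp\|,
\]
with $\xi_j=0$ if $\alpha=0$. If $r_\perp=0$, take $\Delta_j=\xi_j\overline xx^*$. Otherwise $U:=(x\ \ \overline{r_\perp}/\|r_\perp\|)$ has orthonormal columns, and we take
\[
\Delta_j=\overline UD_jU^*,\qquad
D_j=\begin{bmatrix}\xi_j&\varepsilon_j\omega_{j'}\rho_j\\ \omega_j\rho_j&-\varepsilon_j\omega_j\omega_{j'}\overline{\xi_j}\end{bmatrix}.
\]
Then $D_j^T=\varepsilon_jD_{j'}$ and $D_j^*D_j=(|\xi_j|^2+\rho_j^2)I$. Since $\sum_jc_j\xi_j=x^Tr$ and $\sum_j|c_j|\rho_j=\|r_\perp\|$, we have $\sum_jc_j\Delta_jx=r$. The sum of the squared norms is the stated value.
\end{proof}

\begin{theorem}\label{thm:be}
Let $(A_0,\ldots,A_d)\in\mathbb S$, $\lambda\in\C$ and $B:=P(\lambda)$. If $\alpha=0$ or $\alpha=\beta$, then $\eta^{\mathbb S}(P,\lambda)=\sigma_{\min}(B)/\beta$. Otherwise
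\begin{equation}\label{eq:be}
\eta^{\mathbb S}(P,\lambda)^2=\frac1{\beta^2}\max_{t\ge0}\left\{
\lambda_{2n-1}\left(\begin{bmatrix}B^*B&t\,\overline{(B+B^T)}\\ t(B+B^T)&\overline{B^*B}\end{bmatrix}\right)-\frac{\alpha^2t^2}{\beta^2-\alpha^2}\right\}.
\end{equation}
\end{theorem}
\begin{proof}
Minimize the expression in Lemma~\ref{lem:pair} over unit vectors $x$. This settles the cases $\alpha\in\{0,\beta\}$. In the remaining case it gives
\[
\beta^2\eta^{\mathbb S}(P,\lambda)^2=\nu:=\min_{\|x\|=1}\big(\|Bx\|^2+\kappa|x^TBx|^2\big),\qquad\kappa:=\frac{\beta^2-\alpha^2}{\alpha^2}>0.
\]
Let $\chi(t)$ be the eigenvalue in \eqref{eq:be}. It is the second smallest eigenvalue of the real form
\[
f_t(x):=\|Bx\|^2+2t\real(x^TBx).
\]
Let $x$ attain $\nu$. Since $2t|x^TBx|\le\kappa|x^TBx|^2+t^2/\kappa$, we have $f_t\le\nu+t^2/\kappa$ on the unit circle of $\C x$. Thus $\chi(t)-t^2/\kappa\le\nu$.

Now let $\mu<\nu$ and consider the Hermitian form
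\[
G(x,y):=\|Bx\|^2-\mu\|x\|^2+\kappa\|y\|^2
\]
on $\C^{2n}$. It is positive at every nonzero solution of $x^T(Bx-y)=0$. This is clear for $x=0$, and for $\|x\|=1$ it follows from $\|y\|\ge|x^TBx|$. By Theorem~\ref{thm:karow}, applied to $-G$, there is $t\ge0$ such that
\[
G(x,y)+2t\real\big(x^T(Bx-y)\big)
\]
is positive definite on a real hyperplane. Substitute $y=t\overline x/\kappa$. Then $f_t(x)-(\mu+t^2/\kappa)\|x\|^2$ is positive definite on a real subspace of $\C^n$ of codimension at most one. Hence $\chi(t)-t^2/\kappa>\mu$. The supremum over $t$ is therefore $\nu$. It is attained because $\chi$ is continuous and grows at most linearly.
\end{proof}

\subsection{T-palindromic and T-antipalindromic polynomials}

Here $j'=d-j$, with all $\varepsilon_j=1$ or all $\varepsilon_j=-1$, respectively. Theorem~\ref{thm:be} applies in every degree with
\[
\alpha^2=\frac14\sum_{j=0}^d|\lambda^j\pm\lambda^{d-j}|^2,\qquad
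\beta^2=\frac14\sum_{j=0}^d\big(|\lambda|^j+|\lambda|^{d-j}\big)^2.
\]

\subsection{T-even, T-odd and skew-symmetric polynomials}

Here $j'=j$ and $\beta^2=\sum_{j=0}^d|\lambda|^{2j}$. The number $\alpha^2$ is the part of this sum with $j$ even for T-even polynomials, and the part with $j$ odd for T-odd polynomials. For skew-symmetric polynomials $\alpha=0$. The structured and unstructured backward errors then coincide, as also follows from~\cite[Theorem~3.5]{AA11}.

\section{Examples}\label{sec:ex}

The following examples are computed exactly. They mark the limits of Theorem~\ref{thm:main}.

\begin{example}[A gap at a double eigenvalue]
Let $0<\tau<1$, $H=\diag(1,0,0)$, and
\[
x^TS_0x=x_1^2+x_2^2+\tau^2x_3^2,\qquad x^TS_1x=2x_1x_2.
\]
A feasible vector with $x_1\ne0$ is a multiple of $(\tau,0,\pm i)^T$, so $m=\tau^2/(1+\tau^2)$. The pair $v=(1,1,0)^T$, $w=(1,-1,0)^T$ in \eqref{eq:bilinear} gives $\hl\ge\frac12$. The eigenvalues of $F(S_0/2)$ are $\frac32,\frac12,\pm\frac12,\pm\frac{\tau^2}2$. Hence $\hl=\frac12>m>h_2$.

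At the minimizer $S_0/2$ we have $E=\{(is,t,0)^T:s,t\in\R\}$, and $\mathcal Q$ is spanned by $t^2-s^2$ and $st$. Thus the case $\dim\mathcal Q=\dim E=2$ cannot be added to part~5.

Every nontrivial combination of $S_0,S_1$ has rank at least two. By the bound on minimizers in~\cite[Lemma~3.1]{PS21}, the infimum for all nearby data can be taken over one compact set of coefficients. So $\hl$ is continuous near these data. Since $m$ is upper semicontinuous, the gap persists on an open set.
\end{example}

\begin{example}[The number of columns]
Let $H=\diag(1,0,\ldots,0)$, and let $\cS$ consist of the symmetric matrices of trace zero, so that $k+1=n(n+1)/2-1$. Taking $V=I$ gives $\hl\ge m_n\ge1/n>h_2=0$.

A balanced $V$ satisfies $VV^T=cI$, and $c=0$ if $V$ has fewer than $n$ columns. Such a $V$ is balanced even for the space of all symmetric matrices, whose bound is $\psi(H)=0$. Therefore $m_{n-1}\le0$. Part~1 needs $n>\sqrt{2k}-1$ columns here, so the order of growth of $p_k$ is optimal.
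\end{example}

\begin{example}[The exceptional value]
Let $H=\diag(1,0)$ and $\cS=\{\diag(s_1,s_2):s_1,s_2\in\C\}$. The eigenvalues of $F(S)$ are $1\pm|s_1|$ and $\pm|s_2|$. Near $(s_1,s_2)=(0,2)$ we have $\psi=1+|s_1|$, so this point is a local minimizer with value $h_1=1$. However, $\psi=0$ at $(1,0)$. The exception in part~3 is therefore necessary.
\end{example}

\begin{example}[Deciding exactness]
Given positive integers $a_1,\ldots,a_r$ with $r\ge2$, take $H=\diag(I_r,0)\in\C^{r+1,r+1}$ and the constraints
\[
x_j^2-x_1^2=0\quad(j=2,\ldots,r),\qquad(a_1x_1+\cdots+a_rx_r)^2=0.
\]
Then $\hl=h_1=h_2=1$. We have $m=1$ if some signed sum of the $a_j$ vanishes, and $m=0$ otherwise. This standard encoding of the partition problem shows that deciding whether $m=\hl$ is NP-hard.
\end{example}

\section{Conclusion}

The second-eigenvalue bound for \eqref{eq:P} has an exact dual description for arbitrary data. Its local minima below $\lambda_1(H)$ are global, and it can be approximated by a number of semidefinite programs that depends only on the accuracy relative to $\lambda_1(H)-\lambda_2(H)$. The bound need not equal the constrained Rayleigh quotient, even for two constraints. It always does in the five backward error problems considered here, and Theorem~\ref{thm:be} evaluates these backward errors in every degree.

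\end{document}
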